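# Universal Consistency and Exact Rates for Local Residual Calibration with Arbitrary Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Adaptive Probability Estimation (LAPE), due to Wang, Yu and Ming (2026), mixes an anchor prediction with nearest-neighbor label frequencies and tunes the mixture separately at each query. It was shown to converge in probability for a fixed Lipschitz anchor, under density, smoothness and positivity conditions. We remove all of these conditions. LAPE is consistent uniformly over all measurable anchors, including fold-averaged cross-fitted ones, if and only if the features are sufficient for the label. We also determine its worst-case squared error for $\beta$-Hölder problems in dimension $d\ge2\beta$. With about $M$ neighbors, the error has exact order $\Lambda/M+(M/n)^{2\beta/d}$, where $\Lambda$ counts the dyadic scales in the grid of mixing weights. A fixed finite grid therefore attains the minimax rate, whereas optimizing over $[0,1]$ loses a logarithmic factor. Finally, LAPE preserves an accurate anchor, up to logarithms and a sampling term, under no distributional assumption.

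## 1 Introduction

Decisions based on a classifier depend on the accuracy of its predicted probabilities, and neural networks often get these wrong (Guo et al., 2017). Post-hoc calibration repairs them with a held-out sample. The usual methods transform the scores globally, so they miss errors that change across the feature space.

Wang, Yu and Ming (2026) introduced LAPE to correct such errors. Their Theorem 5.1 states that its output converges in probability to the conditional class probabilities. The theorem assumes that:

- the features are sufficient for the label;
- the features have a Lipschitz density, bounded above and below on a regular compact set;
- the class probabilities and the anchor are Lipschitz and bounded away from zero;
- the anchor is fixed and does not depend on the calibration labels.

Learned features need not have a density, many class probabilities are nearly zero, and anchors are usually fitted on the calibration set. The theorem also gives no rate. This leaves a basic question: *when does local tuning work for every anchor, and how much accuracy does it cost?*

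We answer both parts. Our contributions are the following.

1. **A necessary and sufficient condition.** LAPE is consistent uniformly over anchors exactly when the features are sufficient. We also obtain convergence of the negative log-likelihood (NLL) and almost sure convergence (Theorem 4.1).
2. **The exact rate.** We prove matching upper and lower bounds for every grid of mixing weights, without density assumptions (Theorem 4.2).
3. **Anchor preservation.** We bound the error of LAPE in terms of the error of its anchor, even when the features are insufficient (Theorem 4.4).

## 2 Preliminary

### 2.1 Problem Setup

Let $(X_i,Y_i)$, $0\le i\le n$, be i.i.d. with law $P$ on $\mathcal X\times[K]$, where $K\ge2$. Index $0$ is the query, and the other indices form the calibration set. A fixed measurable map gives the features $Z_i=\phi(X_i)\in\mathbb R^d$. Write $p(x)\in\Delta^{K-1}$ for the conditional law of the label, $p_i=p(X_i)$, and $\|\cdot\|$ for the Euclidean norm.

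We call the features **sufficient** if $p_0=\eta(Z_0)$ almost surely for some measurable $\eta$. This is the first assumption of Wang et al.

### 2.2 Motivation

Two observations guide the analysis.

**Observation 1.** LAPE evaluates the anchor at the neighbors but uses it at the query. For an arbitrary anchor these values are unrelated. However, the query is exchangeable with the calibration points, and few points of a Euclidean sample can be much worse than their own neighborhoods. This fact can replace continuity of the anchor.

**Observation 2.** The local log-likelihood is concave in the mixing weight. If one anchor weight performs worse than weight zero, then so does every larger one. A single test thus controls a continuum of candidates.

## 3 Local Adaptive Probability Estimation

### 3.1 General Methodology

We recall the estimator of Wang et al. Its inputs are anchor vectors $a_0,\dots,a_n\in\Delta^{K-1}$, a grid $\mathcal M\subseteq[n]$, and a closed set $\mathcal A\subseteq[0,1]$ containing $1$. Put $M=\min\mathcal M$ and $M_{\max}=\max\mathcal M$.

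**Step 1: Retrieval.** Let $\mathcal N_m$ index the $m$ calibration points nearest to $Z_0$, and let $r_m$ be the distance to the $m$-th. Distance ties are broken by $|U_i-U_0|$, where the $U_i$ are independent uniform variables. If $N_{m,k}$ is the number of labels $k$ in $\mathcal N_m$, set
$$\tilde p_m(k)=\frac{N_{m,k}+1/K}{m+1},\qquad s_m(k)=\frac{(N_{m,k}-1+1/K)_+}{m}.$$
For $i\in\mathcal N_m$, the number $s_m(Y_i)$ is the leave-one-out frequency of $Y_i$.

**Step 2: Selection.** Let $w_i=\exp(-\|Z_i-Z_0\|^2/\sigma^2)$, with $0/0=0$. The bandwidth $\sigma\ge r_{M_{\max}}$ depends only on the features. Choose $(m^*,\alpha^*)\in\mathcal M\times\mathcal A$ to minimize
$$\mathcal J(m,\alpha)=-\frac{\sum_{i\in\mathcal N_m}w_i\log\{(1-\alpha)a_i(Y_i)+\alpha s_m(Y_i)\}}{\sum_{i\in\mathcal N_m}w_i},$$
using a fixed measurable rule to choose among minimizers.

**Step 3: Prediction.** Return $\hat p=(1-\alpha^*)a_0+\alpha^*\tilde p_{m^*}$.

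The original defaults are $M=\lfloor\sqrt n/10\rfloor$, $M_{\max}=\lfloor\sqrt n/2\rfloor$ and $\sigma=r_{M_{\max}}$.

### 3.2 Anchors Fitted on the Calibration Set

Fix a partition of $[n]$ into nonempty folds $I_1,\dots,I_V$. A **$V$-fold anchor** consists of maps $a^{(v)}:\mathcal X\to\Delta^{K-1}$, where $a^{(v)}$ depends in an arbitrary measurable way on the calibration observations outside $I_v$. Set
$$a_i=a^{(v)}(X_i)\quad(i\in I_v),\qquad a_0=\sum_{v=1}^V\frac{|I_v|}{n}a^{(v)}(X_0).\tag{1}$$
For $V=1$ this is an arbitrary measurable map $a$, which may change with $n$. The original theorem concerns $V=1$.

In their cross-fitted algorithm, Wang et al. refit the calibrator on the full sample to obtain the query anchor. Since $(m^*,\alpha^*)$ does not involve $a_0$, this changes $\hat p$ by at most $\|a^{\rm refit}(X_0)-a_0\|$. Our consistency result thus extends to refitting whenever this difference tends to zero in probability.

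Some such condition is needed. Let $Y\equiv1$, $K=V=2$ and $0\in\mathcal A$, with equal folds. Suppose the calibrator returns $(1/2,1/2)$ if its sample size is a power of four, and $(1,0)$ otherwise. For $n=4^j$ we get $\alpha^*=0$, and the refitted version outputs $(1/2,1/2)$. The average in (1) needs no stability condition.

## 4 Theoretical Results

Write $R_n(P,a)=\mathbb E\|\hat p-p_0\|^2$. All proofs are in Appendix B.

**Theorem 4.1 (Universal consistency).** *Fix $P$ and $V$. Suppose that $M\to\infty$ and $M_{\max}/n\to0$. The set $\mathcal A$ may vary with $n$.*

*(a) We have $\sup_aR_n(P,a)\to0$, with the supremum over all $V$-fold anchors, if and only if the features are sufficient.*

*Suppose now that the features are sufficient.*

*(b) For any sequence of anchors whose losses $-\log a_0(Y_0)$ are uniformly integrable, $\mathbb E\,\mathrm{KL}(p_0\|\hat p)\to0$. In particular, for every fixed anchor with finite expected NLL, the expected NLL of LAPE converges to the Bayes value.*

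*(c) If $V=1$, the anchor does not depend on $n$, and $M/\log n\to\infty$, then $\hat p\to p_0$ almost surely.*

Each of (a) and (c) implies Theorem 5.1 of Wang et al.

For $0<\beta\le1$ and $L>0$, let $\mathcal P(\beta,L)$ contain the distributions with sufficient features in $[0,1]^d$ such that
$$\big|\sqrt{\eta_k(z)}-\sqrt{\eta_k(z')}\big|\le L\|z-z'\|^\beta\tag{2}$$
for all $k$ and all $z,z'$ in the support of $Z_0$. Atoms, singular feature laws and zero probabilities are allowed. After rescaling the features, the assumptions of Wang et al. imply (2) with $\beta=1$.

Call $j\ge0$ an **occupied level** if $4^j\le M$ and $1-\alpha\in(2^{-j-1},2^{-j}]$ for some $\alpha\in\mathcal A$. Define
$$\Lambda=1+\#\{\text{occupied levels}\}\le2+\log_4M.$$

**Theorem 4.2 (Exact rate).** *Let $d\ge2\beta$ and $M_{\max}\le\kappa M$. There is a constant $C=C(K,d,\beta,L,\kappa)$ such that, for $V=1$, every $\mathcal A$, and $C\le M\le n/(4\kappa)$,*
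$$\frac1C\left\{\frac\Lambda M+\Big(\frac Mn\Big)^{2\beta/d}\right\}\le\sup_{P\in\mathcal P(\beta,L)}\sup_aR_n(P,a)\le C\left\{\frac\Lambda M+\Big(\frac Mn\Big)^{2\beta/d}\right\}.$$
*For $V\ge2$, the upper bound holds with $\Lambda\log M$ in place of $\Lambda$, and with $C$ depending also on $V$.*

**Corollary 4.3.** *In the setting of Theorem 4.2 with $V=1$, the worst-case risk has the following orders. The last is the minimax rate over all estimators.*

| Mixing weights $\mathcal A$ | Neighborhood size | Worst-case risk |
|---|---|---|
| $[0,1]$ | default, $M\asymp\sqrt n$ | $n^{-1/2}\log n+n^{-\beta/d}$ |
| $[0,1]$ | best $M$ | $(\log n/n)^{2\beta/(2\beta+d)}$ |
| fixed finite set | $M\asymp n^{2\beta/(2\beta+d)}$ | $n^{-2\beta/(2\beta+d)}$ |

The preceding results protect against a poor anchor. The next one protects against poor features.

**Theorem 4.4 (Anchor preservation).** *Let $V=1$ and $0\in\mathcal A$. For every distribution $P$, anchor $a$ and grid $\mathcal M$,*
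$$R_n(P,a)\le C(K,d)\,\varepsilon\log^2(2+1/\varepsilon),\qquad\text{where}\quad\varepsilon=\mathbb E\,\mathrm{KL}(p_0\|a_0)+\frac{\log(M+1)}M.$$

Thus, for $V=1$, $0\in\mathcal A$ and grids as in Theorem 4.1, LAPE is consistent if *either* the features are sufficient *or* the anchor is consistent in Kullback–Leibler divergence.

**Geometric Interpretation.** The factor $\Lambda$ comes from one-sided neighborhoods. Place $J$ small clusters at geometrically increasing distances from a large one, and let the anchor error grow geometrically along them. A query sees its own cluster and the inner ones, so only about $M/J$ neighbors reveal an error as large as its own. LAPE then retains squared error of order $J/M$, provided that $\mathcal A$ offers a weight at the scale suited to each cluster. The grid permits $J\asymp\Lambda$.

## 5 Conclusion

Sufficiency of the features is the only distributional condition that LAPE needs for consistency, and no regularity of the anchor is required. The worst-case cost of local tuning is set by the number of scales among the mixing weights. This favors a small fixed grid of weights and, under cross-fitting, averaging the fold anchors.

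**Limitation.** Our constants depend on $K$ and grow at least exponentially with $d$. The optimal $M$ depends on $\beta$. We do not claim that the logarithms in Theorem 4.4, or the extra logarithm for $V\ge2$, are necessary. Feature maps fitted on the calibration set are not covered.

## Appendix A. Related Work

**Local calibration.** The closest work is Wang et al. (2026), to whom the estimator and the use of cross-fitting in it are due. Lin et al. (2022) and Barbera et al. (2025) calibrate with kernel estimates in a learned representation. Their methods do not select an anchor weight at each query.

**Nearest-neighbor theory.** Universal consistency of plain nearest-neighbor regression is due to Stone (1977), with pointwise and strong versions by Devroye (1981) and Devroye et al. (1994). See Biau and Devroye (2015) for rates. These results correspond to $\mathcal A=\{1\}$, where the anchor plays no role.

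**Correcting a black box.** Khandelwal et al. (2020) interpolate a language model with neighbor frequencies. Biau and Boyer (2026) analyze a query-dependent gate for Lipschitz conditional probabilities. Their gate is defined through the true conditional law. Zhou (2026) obtains risk $O(\min\{\delta^2,n^{-2\beta/(2\beta+d)}\}+1/n)$ for a black box with $L_2$ error $\delta$, assuming a Hölder residual and a density bounded above and below. That bound has no logarithms, and it concerns a different estimator that makes one global holdout decision.

**Position of this work.** We analyze a gate estimated at each query from the same labels as the local frequencies, uniformly over anchors. Several ingredients are classical. Lemma B.1 combines Besicovitch's covering argument with Stone's use of exchangeability; Jiao et al. (2018) use a related population maximal inequality. The Hellinger bounds and the midpoint device in Lemma B.3 come from likelihood theory (Birgé and Massart, 1993; van de Geer, 1993). The logarithm caused by one-sided neighborhoods parallels the one for directed feedback graphs (Alon et al., 2015).

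## Appendix B. Technical Proofs

### B.1 Notations

Let $\mathcal G=\sigma(X_i,U_i:0\le i\le n)$. Given $\mathcal G$, the labels are independent with laws $p_i$. In a sum over $i\le m$, the calibration points are numbered $1,2,\dots$ by their rank as neighbors. The weights are $\mathcal G$-measurable, and $w_i\in[1/e,1]$ for $i\le M_{\max}$. For an index set $I$, write $I^+=I\cup\{0\}$.

Put $\lambda^*=1-\alpha^*$ and
$$S_m=\sum_{i\le m}\|a_i-p_i\|^2,\qquad F_m(\lambda)=\sum_{i\le m}w_i\log\Big(1-\lambda+\lambda\frac{a_i(Y_i)}{s_m(Y_i)}\Big).$$
The function $F_m$ is concave, $F_m(0)=0$, and $\lambda^*$ maximizes $F_{m^*}$ over $1-\mathcal A$. Since $1\in\mathcal A$,
$$F_{m^*}(\lambda)\ge0\qquad\text{for all }0\le\lambda\le\lambda^*.\tag{3}$$
We also use
$$\|\hat p-p_0\|^2\le2\lambda^{*2}\|a_0-p_0\|^2+2\alpha^{*2}\|\tilde p_{m^*}-p_0\|^2,\tag{4}$$
and call $\lambda^{*2}\|a_0-p_0\|^2$ the *anchor term*.

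Write $H(q,c)=\sum_k(\sqrt{q_k}-\sqrt{c_k})^2$ and $\chi^2(q\|c)=\sum_k(q_k-c_k)^2/c_k$. Constants $C$ may change between lines. They depend only on $K,d,V$ and, where present, $\beta,L,\kappa$.

### B.2 Standard Facts

Besides the inequalities of Hoeffding, Chernoff, Doob, Kolmogorov and Pinsker, we use the following.

- **Ville.** A nonnegative supermartingale started at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$.
- **Maximal Bernstein** (Freedman, 1975). For independent centered variables bounded by $1$ with total variance at most $v$, all partial sums have modulus at most $\sqrt{2vt}+t$ with probability at least $1-2e^{-t}$.
- **Berry–Esseen.** For independent centered variables bounded by $B$ with total variance $v$, the standardized sum is within Kolmogorov distance $B/\sqrt v$ of the standard normal law.
- **Differentiation and shrinking radii** (see Biau and Devroye, 2015). If $\mu$ is a probability measure on $\mathbb R^d$ and $\psi\in L^1(\mu)$, then for $\mu$-almost every $z$ the averages of $\psi$ over shrinking balls centered at $z$ tend to $\psi(z)$. If $k_n/n\to0$, then $r_{k_n}\to0$ almost surely.

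### B.3 Preliminary Lemmas

The first lemma transfers information from a neighborhood to its center, however the neighborhood size was chosen.

**Lemma B.1 (Transfer).** *Fix $I\subseteq[n]$. Let $f,g\ge0$ be measurable functions of $(x,y)$, where $g$ is deterministic and $f$ may depend on the observations in $[n]\setminus I$. Put $f_i=f(X_i,Y_i)$ and $g_i=g(X_i,Y_i)$. Let $E$ be the event that*
$$\sum_{i\in\mathcal N_m^+\cap I^+}f_i\le\sum_{i\in\mathcal N_m^+}g_i\quad\text{for some }m\in[n].$$
*Then, with $\gamma=3^{d+1}$,*
$$\mathbb E[f_0\mathbf 1_E]\le\gamma\,\frac{n+1}{|I|+1}\,\mathbb Eg_0.$$

*Proof.* Embed the sample in $\mathbb R^{d+1}$ by $\zeta_i=(Z_i,\epsilon U_i)$. Almost surely, for a small enough sample-dependent $\epsilon>0$, the distances from each $\zeta_j$ are distinct and reproduce the tie-broken order.

For $j\in I^+$, let $E_j$ be the event $E$ with observations $0$ and $j$ interchanged. If $E_j$ holds, some closed ball $B_j$ centered at $\zeta_j$ satisfies
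$$\sum_{i\in I^+:\,\zeta_i\in B_j}f_i\le\sum_{i:\,\zeta_i\in B_j}g_i.$$
Scan these balls by decreasing radius, and keep a ball when its center is not yet covered by a kept ball. The kept balls cover all the centers, and the distance between two kept centers exceeds both radii.

Seen from a point common to several kept balls, their centers therefore lie in directions more than $60^\circ$ apart. The corresponding unit vectors are more than $1$ apart, so a volume comparison allows at most $\gamma$ of them. Summing over the kept balls gives
$$\sum_{j\in I^+}f_j\mathbf 1_{E_j}\le\gamma\sum_{i=0}^ng_i.$$
Interchanging $0$ and $j\in I$ preserves both the joint law and the function $f$. Hence all terms on the left have the same expectation. ∎

The second lemma controls the local frequencies over the whole grid.

**Lemma B.2 (Local frequencies).** *Let $\omega=\max_{m\in\mathcal M}m^{-1}\sum_{i\le m}\|p_i-p_0\|^2$. Then*
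$$\mathbb E\max_{m\in\mathcal M}\|\tilde p_m-p_0\|^2\le C(\mathbb E\omega+1/M).$$
*If the features are sufficient and $M_{\max}/n\to0$, then $\mathbb E\omega\to0$. If $P\in\mathcal P(\beta,L)$ and $d\ge2\beta$, then $\mathbb E\omega\le C(M_{\max}/n)^{2\beta/d}$.*

*Proof.* Smoothing changes the empirical frequency by $O(1/M)$. The conditional mean of that frequency is within $\sqrt\omega$ of $p_0$. On the range $2^lM\le m<2^{l+1}M$, Doob's inequality bounds the expected maximum squared deviation from the conditional mean by $8/(2^lM)$. Summing over $l\ge0$ proves the first claim.

For the second, fix $\epsilon>0$ and choose a uniformly continuous $\eta'$ with $\mathbb E\|\eta(Z_0)-\eta'(Z_0)\|^2\le\epsilon^2$. Apply Lemma B.1 with $I=[n]$, $f\equiv\epsilon$ and $g_i=\|\eta(Z_i)-\eta'(Z_i)\|^2$. With probability at least $1-(\gamma+1)\epsilon$, we have $g_0\le\epsilon$ and $\sum_{i\le m}g_i\le2\epsilon m$ for all $m$. On this event $\omega\le9\epsilon+o_P(1)$, because $r_{M_{\max}}\to0$. Since $\omega\le2$, the claim follows.

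For the third, (2) gives $\omega\le Cr_{M_{\max}}^{2\beta}$. Let $r^{(j)}$ be the distance from $Z_j$ to its $M_{\max}$-th neighbor among the other $n$ points. The open balls $B(Z_j,r^{(j)}/2)$ overlap at most $M_{\max}$ times: if several share a point and $j$ has the largest radius, the other centers are at distance less than $r^{(j)}$ from $Z_j$. The balls lie in a fixed bounded set, so $\sum_j(r^{(j)})^d\le CM_{\max}$. Exchangeability and Jensen's inequality finish the proof. ∎

The third lemma shows that the criterion rejects a locally inaccurate anchor. Its constant does not depend on any lower bound for the probabilities.

**Lemma B.3 (Local test).** *Let the integers $1\le m_0\le m_1\le\min(\kappa m_0,M_{\max})$, the number $\lambda\in(0,1]$, and the strictly positive probability vector $c$ be $\mathcal G$-measurable. Put $D=\sum_{i\le m_1}\chi^2(p_i\|c)$. For every $V$-fold anchor and every $t\ge0$,*
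$$\mathbb P\Big(\exists m\in[m_0,m_1]:\ F_m(\lambda)\ge0,\ \ \lambda^2S_m\ge C(1+D+t)\ \Big|\ \mathcal G\Big)\le e^{-t},$$
*where $C=C(K,V,\kappa)$.*

*Proof.* Condition on $\mathcal G$ throughout.

**Step 1: Change of measure.** Let $\mathbb Q$ make the first $m_1$ labels i.i.d. with law $c$, keeping all labels independent and the other laws unchanged. The second moment of $d\mathbb P/d\mathbb Q$ under $\mathbb Q$ is $\prod_{i\le m_1}(1+\chi^2(p_i\|c))\le e^D$. Hence $\mathbb P(E)\le(e^D\mathbb Q(E))^{1/2}$ for every event $E$.

Put $S_m'=\sum_{i\le m}\|a_i-c\|^2$, so that $S_m\le2S'_m+2D$. We show that, for $\tau\ge1$, with $\mathbb Q$-probability at least $1-(4K+V)e^{-\tau}$,
$$F_m(\lambda)\le C\tau-\lambda^2S_m'/(8e)\qquad\text{for all }m\in[m_0,m_1].\tag{5}$$
Taking $\tau=D+2t+\log(4K+V)$ then proves the lemma.

**Step 2: Label counts.** Write $s_k=s_m(k)$ and $\Delta=\sqrt{\tau/m}$, and let
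$$f_k=\frac{\sum_{i\le m}w_i\mathbf 1\{Y_i=k\}}{\sum_{i\le m}w_i}.$$
By the maximal Bernstein inequality, outside an event of probability $4Ke^{-\tau}$, both $x=N_{m,k}/m$ and $x=f_k$ satisfy $|x-c_k|\le C(\sqrt{c_k}\Delta+\Delta^2)$ for all $k$ and all $m\in[m_0,m_1]$.

An inequality $|x-c_k|\le A\sqrt{c_k}+B$ implies $|\sqrt x-\sqrt{c_k}|\le A+\sqrt B$. Also $N_{m,k}/(Km)\le s_k\le N_{m,k}/m\le s_k+1/m$. Consequently,
$$|\sqrt{s_k}-\sqrt{c_k}|+|\sqrt{s_k}-\sqrt{f_k}|\le C\Delta,\qquad f_k\le eKs_k,\qquad\sum_ks_k\ge1-K/m.\tag{6}$$

For the observed classes, put $t_k=\max\{\log(c_k/s_k),-1\}$. Then $|t_k|\le3|\sqrt{c_k/s_k}-1|$ and $t_k\le c_k/s_k-1$. Summing over observed classes, the first bound gives $\sum_kf_kt_k^2\le C\Delta^2$. The second gives
$$\sum_kf_kt_k\le\sum_k\frac{(f_k-s_k)(c_k-s_k)}{s_k}+\sum_k(c_k-s_k)\le C\Delta^2.$$
Here we used $|f_k-s_k|\le C\min(s_k,\sqrt{s_k}\Delta)$ and $|c_k-s_k|\le C(\sqrt{s_k}\Delta+\Delta^2)$, both of which follow from (6). Therefore
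$$\sum_{i\le m}w_i(\lambda t_{Y_i}+3t_{Y_i}^2)\le C\tau.\tag{7}$$

**Step 3: Removing the leave-one-out frequencies.** Fix $i\le m$, and write $k=Y_i$ and $x=1-\lambda+\lambda a_i(k)/c_k$. If $x=0$, then $F_m(\lambda)=-\infty$ and (5) holds for this $m$. Otherwise, put $\rho=1-(1-\lambda)/x\in[0,1]$. Since $c_k/s_k\le e^{t_k}$, Hoeffding's lemma gives
$$\log\Big(1-\lambda+\lambda\frac{a_i(k)}{s_k}\Big)\le\log x+\log(1-\rho+\rho e^{t_k})\le\log x+\rho t_k+t_k^2/8.$$
We have $\rho-\lambda=(1-\lambda)(1-1/x)$, so $(\rho-\lambda)^2\le\psi:=\min\{1,(1-1/x)^2\}$. Thus
$$\rho t_k\le\lambda t_k+\psi/9+9t_k^2/4.$$
Considering $x\ge1/2$ and $x<1/2$ separately shows that $(1-x)^2/(4x)\ge\psi/8$. It follows that
$$2\log\frac{1+x}2-\log x=\log\Big(1+\frac{(1-x)^2}{4x}\Big)\ge\psi/9.$$
Let $q_i=c+(\lambda/2)(a_i-c)$, so that $(1+x)/2=q_i(k)/c_k$. Combining these bounds with (7) gives
$$F_m(\lambda)\le2\sum_{i\le m}w_i\log\frac{q_i(Y_i)}{c(Y_i)}+C\tau.\tag{8}$$

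**Step 4: One fold at a time.** Condition also on the labels outside $I_v$. The vectors $q_i$ in this fold are then fixed. Jensen's inequality gives
$$\mathbb E_{\mathbb Q}\Big(\frac{q_i(Y_i)}{c(Y_i)}\Big)^{w_i/2}\le\big(1-H(q_i,c)/2\big)^{w_i}\le e^{-w_iH(q_i,c)/2}.$$
By Ville's inequality, with probability at least $1-e^{-\tau}$,
$$\sum_{i\le m,\ i\text{ in fold }v}w_i\Big\{\log\frac{q_i(Y_i)}{c(Y_i)}+H(q_i,c)\Big\}\le2\tau\qquad\text{for all }m\le m_1.$$
Moreover, $H(q_i,c)\ge\|q_i-c\|^2/4=\lambda^2\|a_i-c\|^2/16$. Take a union bound over the folds, add the inequalities, and substitute in (8). This proves (5). ∎

### B.4 Proof of Theorem 4.1

**Step 1: The selected weight.** Let $b=\min\{1,(\omega+1/n)^{1/2}\}$ and $c_k=(1-b)p_0(k)+b/K$. Then
$$\chi^2(p_i\|c)\le\frac{2K}b\big(\|p_i-p_0\|^2+b^2\big),$$
so $\sum_{i\le m}\chi^2(p_i\|c)\le Cmb$ for $m\in\mathcal M$.

Fix $\epsilon\in(0,1)$. For each $m\in\mathcal M$, apply Lemma B.3 with $m_0=m_1=m$, $\lambda=\epsilon$ and $t=t(m)$. By (3), outside an event of probability $\sum_{m\in\mathcal M}e^{-t(m)}$,
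$$\lambda^*<\epsilon\qquad\text{or}\qquad\frac{S_{m^*}}{m^*}\le\frac C{\epsilon^2}\Big(b+\frac{1+t(m^*)}{m^*}\Big).\tag{9}$$

**Step 2: Part (a).** Assume sufficiency and take $t(m)=2\log m$. By Lemma B.2, $b\to0$ in probability, and $b$ does not involve the anchor. So with probability $1-o(1)$, uniformly over anchors, either $\lambda^*<\epsilon$ or $2+S_{m^*}\le\epsilon(m^*+1)$.

For every $v$, the second alternative implies the event of Lemma B.1 with $I=I_v$, $f=\|a^{(v)}-p\|^2\le2$ and $g\equiv\epsilon$. By convexity,
$$\|a_0-p_0\|^2\le\sum_v\frac{|I_v|}n\|a^{(v)}(X_0)-p_0\|^2.\tag{10}$$
Since $\frac{|I_v|}n\cdot\frac{n+1}{|I_v|+1}\le1$, the expected anchor term is at most $2\epsilon^2+\gamma V\epsilon+o(1)$. Together with (4) and Lemma B.2, this proves uniform consistency.

Conversely, take a constant anchor. Then $\hat p$ is a function of $Z_0$ and of variables independent of $X_0$. Hence $R_n\ge\mathbb E\|p_0-\mathbb E[p_0\mid Z_0]\|^2$, and the right side vanishes only under sufficiency.

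**Step 3: Part (b).** If $p̃_m$ satisfies $\tilde p_m(k)\le u$, then $N_{m,k}+1\le Ku(m+1)$. Apply Lemma B.1 with $I=[n]$, $f=\mathbf 1\{y=k\}$ and $g\equiv Ku$, and sum over $k$. This gives
$$\mathbb P(\tilde p_{m^*}(Y_0)\le u)\le\gamma K^2u.$$
Thus $-\log\tilde p_{m^*}(Y_0)$ is uniformly integrable. So is $-\log\hat p(Y_0)$, because $\hat p(Y_0)\ge\min\{a_0(Y_0),\tilde p_{m^*}(Y_0)\}$.

Since $p_0(Y_0)>0$ almost surely, part (a) shows that $\log(p_0(Y_0)/\hat p(Y_0))\to0$ in probability. Its positive part is at most $-\log\hat p(Y_0)$, and hence tends to zero in mean. Its expectation equals $\mathbb E\,\mathrm{KL}(p_0\|\hat p)\ge0$, which proves (b).

**Step 4: Part (c).** We first show that every bounded measurable $\psi$ satisfies
$$\max_{m\in\mathcal M}\Big|\frac1m\sum_{i\le m}\psi(X_i)-\mathbb E[\psi(X_0)\mid Z_0]\Big|\to0\quad\text{almost surely}.\tag{11}$$
Condition on $(X_0,U_0)$ and on the sorting key $(\|Z_i-Z_0\|,|U_i-U_0|)$ of the $(m+1)$-th neighbor. The first $m$ neighbors, listed in random order, are then i.i.d. Their mean value of $\psi$ is a convex combination of the averages of $\mathbb E[\psi(X)\mid Z]$ over the open and closed balls of radius $r_{m+1}$. The differentiation theorem and $r_{M_{\max}+1}\to0$ give uniform convergence of these means. Hoeffding's inequality and the Borel–Cantelli lemma control the deviations, since $M/\log n\to\infty$. This proves (11).

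Apply (11) to the coordinates of $p$ and to $\|p\|^2$. By sufficiency, $\omega\to0$ almost surely. Hoeffding's inequality for the labels and Borel–Cantelli then give $\tilde p_{m^*}\to p_0$ almost surely.

Applying (11) to $\|a-p\|^2$ gives $S_{m^*}/m^*\to\bar u:=\mathbb E[\|a_0-p_0\|^2\mid Z_0]$. With $t(m)=3\log n$, almost surely (9) holds for all large $n$. Hence $\lambda^*\to0$ almost surely on $\{\bar u>0\}$. On $\{\bar u=0\}$ we have $a_0=p_0$ almost surely. In both cases the right side of (4) tends to zero. ∎

### B.5 Proof of Theorem 4.2: Upper Bound

By (4) and Lemma B.2, it remains to bound the expected anchor term. Steps 2 and 3 treat $V=1$, for which we write $u_0=\|a_0-p_0\|^2$.

**Step 1: Blocks of radii.** Let $\tau=1$ if $V=1$, and $\tau=\log M$ otherwise. For $l\ge0$, put
$$\rho_l=2^l(\tau/M)^{1/(2\beta)},\qquad B_l=M\rho_l^{2\beta}=4^{\beta l}\tau.$$
Split the integers of $[M,M_{\max}]$ into the $\mathcal G$-measurable intervals
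$$\mathcal M_0=\{m:r_m\le\rho_0\},\qquad\mathcal M_l=\{m:\rho_{l-1}<r_m\le\rho_l\}\quad(l\ge1).$$
For a nonempty block $l$, take $b=\min(1,L\rho_l^\beta)$ and $c_k=(p_0(k)+b^2)/(1+Kb^2)$. By (2), every point within distance $\rho_l$ of $Z_0$ satisfies
$$|p_i(k)-c_k|\le(K+3)\,b\sqrt{p_0(k)+b^2}.$$
Hence $\chi^2(p_i\|c)\le Cb^2$, and Lemma B.3 applies to this block with $D\le CB_l$.

**Step 2: The innermost block.** Let $S^{(l)}$ be the value of $S_m$ at the first index of $\mathcal M_l$. It is $\mathcal G$-measurable because $V=1$. Apply Lemma B.3 with $\lambda^2=C(1+D+t)/S^{(l)}$ whenever this is at most $1$. Using (3) and $u_0\le2$, we obtain, in all cases,
$$\mathbb P\big(m^*\in\mathcal M_l,\ \lambda^{*2}(u_0+S^{(l)})>C(B_l+t)\ \big|\ \mathcal G\big)\le e^{-t}.\tag{12}$$

Fix an occupied level $j$ and put $T=4^{-j}(u_0+S_M)$. By (12), the conditional probability that $m^*\in\mathcal M_0$ and $\lambda^*\in(2^{-j-1},2^{-j}]$ is at most $e^{1-T/C}$. Lemma B.1, with $I=[n]$, $f=4^{-j}\|a-p\|^2$ and $g\equiv s/(M+1)$, gives $\mathbb E[4^{-j}u_0\mathbf 1\{T\le s\}]\le\gamma s/M$. The contribution of this level is therefore at most
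$$e\,\mathbb E[4^{-j}u_0e^{-T/C}]\le\frac eC\int_0^\infty e^{-s/C}\,\frac{\gamma s}M\,ds\le\frac{C'}M.$$
If $\lambda^*$ lies in no occupied level, then $\lambda^{*2}\le1/M$. Thus block $0$ contributes at most $C\Lambda/M$.

**Step 3: The outer blocks.** Fix $l\ge1$ and partition $\mathbb R^d$ into congruent cubes of diameter $\rho_{l-1}$. Call a point $j\in\{0,\dots,n\}$ *active* if $\mathcal M_l$ is nonempty when $j$ serves as the query. Let $\nu_l$ be the number of cubes containing an active point.

For an active query, the sum $S^{(l)}$ includes every calibration point in its cube. So the ratios $u_0/(u_0+S^{(l)})$, with each active point of one cube serving in turn as the query, add up to at most $1$. Integrating (12) and using exchangeability,
$$\mathbb E[\lambda^{*2}u_0;\,m^*\in\mathcal M_l]\le CB_l\,\mathbb E\Big[\frac{u_0}{u_0+S^{(l)}};\,\mathcal M_l\ne\emptyset\Big]\le C\frac Mn\rho_l^{2\beta}\,\mathbb E\nu_l.\tag{13}$$

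**Step 4: Counting cubes.** We claim that, for every sample,
$$\nu_l\le Cn/M,\qquad\sum_{l\ge1}\rho_l^d\nu_l\le C.\tag{14}$$
Choose one active point in each counted cube. The closed balls of radius $\rho_l$ around these points have bounded overlap, and each contains at least $M$ sample points. This gives the first bound.

For the second, let $\varrho(z)$ be the distance from $z\in\mathbb R^d$ to its $M$-th nearest point among $Z_0,\dots,Z_n$, and put $\theta=1/(8\kappa+8)$. Around an active point, the closed ball of radius $\rho_{l-1}$ contains at most $\kappa M$ sample points. It also contains more than $\kappa$ disjoint closed balls of radius $2\theta\rho_l$, so one of these holds fewer than $M$ points. On the concentric ball of radius $\theta\rho_l$, we have $\theta\rho_l<\varrho(z)\le2\rho_l$.

For each $l$, these small balls have bounded overlap. They lie in a fixed bounded set $\Omega$, since activity forces $\rho_{l-1}<\sqrt d$. Hence
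$$\rho_l^d\nu_l\le C\operatorname{Vol}\{z\in\Omega:\theta\rho_l<\varrho(z)\le2\rho_l\}.$$
Each $z$ is counted for boundedly many $l$, which proves (14).

Put $h=(M/n)^{1/d}$ and sum (13) over $l$. The first bound in (14) shows that the blocks with $\rho_l\le h$ contribute at most $Ch^{2\beta}$. For $\rho_l>h$, we have $\rho_l^{2\beta}\le h^{2\beta-d}\rho_l^d$, so the second bound gives $Ch^{2\beta}$ again. This completes the case $V=1$.

**Step 5: Cross-fitted anchors.** Let $V\ge2$. Apply Lemma B.3 to every block $l$ and every $\lambda=2^{-j-1}$ with $j$ occupied, taking $t=2B_l$. The total failure probability is at most $\Lambda\sum_lM^{-2\cdot4^{\beta l}}\le C\Lambda/M$. Off the failure event, if $m^*\in\mathcal M_l$ and $\lambda^*$ lies in the occupied level $j$, then
$$4^{-j}(2+S_{m^*})\le CB_l.$$

Fix $v$ and let $f=\|a^{(v)}-p\|^2$. For $l=0$, apply Lemma B.1 with $I=I_v$ to the functions $4^{-j}f$ and $g\equiv C\tau/(M+1)$. Each level contributes at most $C(\tau/M)(n+1)/(|I_v|+1)$ to $\mathbb E[\lambda^{*2}f_0]$.

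For $l\ge1$, we have $\lambda^{*2}f_0\le CB_lf_0/\sum_if_i$, where the sum runs over the indices of $I_v^+$ in the query's cube. Exchangeability within $I_v^+$ bounds the contribution by $CB_l\,\mathbb E\nu_l/(|I_v|+1)$. Combining the folds by (10) and summing as in Step 4 gives $C\{\Lambda\tau/M+h^{2\beta}\}$. ∎

### B.6 Proof of Theorem 4.2: Lower Bound

**Step 1: The design.** Let $X=Z$, and give probability zero to the classes beyond the first two. Fix an integer $1\le J\le\Lambda$. Put $G=\lfloor n/(4\kappa M)\rfloor$ and $h=1/(4\lceil G^{1/d}\rceil)$, so that $h\ge(M/n)^{1/d}/8$.

Choose $G$ *cores* in $4h\mathbb Z^d\cap[0,1)^d$. To each core attach $J$ *satellites*, at offsets $4^{j-J}h$, $1\le j\le J$, along the first axis. Each satellite has mass $M/(4Jn)$, and the cores share the remaining mass equally. The satellites have total mass between $1/(32\kappa)$ and $1/(16\kappa)$, and each core has mass at least $3\kappa M/n$.

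Suppose the query lies at the $j$-th satellite of some core. For large $M$, Chernoff's inequality shows that the following holds with probability at least $1/2$: this core holds at least $\kappa M$ calibration points, and each of its satellites holds between $M/(8J)$ and $M/(2J)$. Then, for every $m\in[M,\kappa M]$, the set $\mathcal N_m$ consists of all points at satellites $1,\dots,j$, together with core points.

We condition on $\mathcal G$ within this event, which has overall probability at least $1/(64\kappa)$.

**Step 2: Bias and ordinary variance.** Take $J=1$ and $b=\min(1/4,Lh^\beta)$. Let $\eta_1=1/2$ on cores and $\eta_1=1/2+b$ on satellites. This satisfies (2). Use the constant anchor $(1/4,3/4)$.

Put $T_m=\sum_{i\le m}(\mathbf 1\{Y_i=1\}-p_i(1))$. For large $M$, Berry–Esseen gives $T_M\le-(1+\sqrt\kappa)\sqrt M$ with probability at least $1/C$. Independently, Kolmogorov's inequality gives $\max_{M\le m\le\kappa M}|T_m-T_M|\le\sqrt{\kappa M}$ with probability at least $3/4$. When both events occur,
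$$\tilde p_m(1)\le\frac12+\frac b2-\frac{\sqrt M}{\kappa M+1}\qquad\text{for all }m\in\mathcal M.$$
Since $\hat p(1)\le\max\{1/4,\tilde p_{m^*}(1)\}$ and $p_0(1)=1/2+b$, it follows that
$$R_n\ge C^{-1}\{1/M+(M/n)^{2\beta/d}\}.$$

**Step 3: The factor $\Lambda$.** By Step 2, we may assume that $\Lambda$ exceeds a large constant. The notation $o(\cdot)$ below refers to $\Lambda\to\infty$; recall that $M\ge4^{\Lambda-2}$.

Only $O(\log\Lambda)$ occupied levels are not contained in $[\sqrt{\Lambda/M},1/\Lambda]$. Using alternate remaining levels, choose $J=\lfloor\Lambda/4\rfloor$ values $\lambda_1,\dots,\lambda_J\in1-\mathcal A$ in that interval, with $\lambda_{j+1}\le\lambda_j/2$. Put
$$\Delta=\sqrt{J/M},\qquad b_j=\Delta/\lambda_j\le1/2.$$
Let $\eta\equiv(1/2,1/2)$. The anchor equals $\eta$ on cores and $((1+b_j)/2,(1-b_j)/2)$ on each $j$-th satellite.

For a query at satellite $j$, write $\lambda=\lambda_j$. Encode the labels $1,2$ as $\xi_i=+1,-1$, and define $v_i\ge0$ by $a_i(1)=(1+v_i)/2$. The counts in Step 1 and the geometric growth of the $b_j$ give, for every $m\in[M,M_{\max}]$,
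$$\sum_{i\le m}v_i\le\frac{\sqrt{M/J}}\lambda,\qquad\sum_{i\le m}v_i^2\le\frac2{3\lambda^2},\qquad\sum_{i\le m}w_i^2v_i^2\ge\frac1{8e^2\lambda^2}.$$

The sum $\Xi=\sum_{i\le m}w_iv_i\xi_i$ does not depend on $m$ in this range. Its terms are bounded by $\Delta/\lambda=o(1/\lambda)$. By Berry–Esseen, $\Xi\ge10/\lambda$ with probability bounded below by an absolute constant.

Put $\theta=J^{1/4}/\sqrt M$. By Kolmogorov's inequality, with probability at least $1-2\kappa/\sqrt J$, all partial sums of $\xi_i$ and of $w_i\xi_i$ up to $M_{\max}$ have modulus at most $M\theta$. For large $\Lambda$, the two events therefore hold together with probability bounded below. We work on their intersection.

Fix $m\in\mathcal M$ and let $\bar\xi=m^{-1}\sum_{i\le m}\xi_i$. Then $|\bar\xi|\le\theta$ and $2s_m(Y_i)=1+\bar\xi\xi_i+O(\theta^2)$. Thus
$$A_i:=\frac{a_i(Y_i)}{s_m(Y_i)}-1=v_i\xi_i-\bar\xi\xi_i-\bar\xi v_i+O(\theta^2).$$
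Since $M\theta^2=\sqrt J$ and $1/\lambda\ge J$, for large $\Lambda$ we obtain
$$\sum_{i\le m}w_iA_i=\Xi+O\big(\sqrt J+J^{-1/4}/\lambda\big)\ge\frac9\lambda,\qquad\sum_{i\le m}A_i^2\le\frac2{\lambda^2}.$$
As $A_i\ge-1$ and $\lambda\le1/2$, every $x\in[0,\lambda]$ satisfies
$$F_m'(x)=\sum_{i\le m}w_iA_i-x\sum_{i\le m}\frac{w_iA_i^2}{1+xA_i}\ge\frac9\lambda-\frac4\lambda>0.$$
This holds for all $m\in\mathcal M$, and $\lambda\in1-\mathcal A$. Hence $\lambda^*\ge\lambda$, and
$$2\hat p(1)-1=\lambda^*b_j+\alpha^*(2\tilde p_{m^*}(1)-1)\ge\Delta-O(\theta)\ge\Delta/2.$$
Therefore $R_n\ge\Lambda/(CM)$. Taking the larger of this bound and that of Step 2 completes the proof. ∎

*Proof of Corollary 4.3.* We have $\Lambda\asymp\log M$ for $\mathcal A=[0,1]$, and $\Lambda\le|\mathcal A|$ for finite $\mathcal A$. The table follows by substitution and optimization over $M$.

The minimax lower bound is classical. Take a constant anchor, let $Z$ be uniform on a grid of mesh $h=n^{-1/(2\beta+d)}$, and set $\eta_1=1-\eta_2=1/2\pm h^\beta/C$ at each grid point. Flipping one sign changes the law of the sample by Kullback–Leibler divergence $O(nh^{d+2\beta})=O(1)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator misidentifies a constant expected fraction of the signs for some sign pattern. Its risk is then at least of order $h^{2\beta}$. ∎

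### B.7 Proof of Theorem 4.4

We may assume $\varepsilon\le1/2$, since $R_n\le2$. Put
$$\delta_i=\mathrm{KL}(p_i\|a_i),\qquad\ell_i=\log\frac{p_i(Y_i)}{a_i(Y_i)},\qquad g_i=3\delta_i+(\ell_i-1)_+.$$
By Pinsker's inequality, the expected anchor term is at most $2\varepsilon$. It remains to bound the second term of (4).

**Step 1: The loss of the anchor.** The function $\varphi(\ell)=\ell-1+e^{-\ell}$ satisfies
$$(\ell-1)_+\le\varphi(\ell),\qquad e^{\min(\ell,1)}\le1+\ell+2\varphi(\ell),\qquad\mathbb E[\varphi(\ell_i)\mid\mathcal G]\le\delta_i.$$
Hence $\mathbb Eg_0\le4\varepsilon$ and $\mathbb E[e^{w_i\min(\ell_i,1)}\mid\mathcal G]\le e^{3\delta_i}$. By Ville's inequality, with probability at least $1-1/M$,
$$\sum_{i\le m}w_i\ell_i\le\sum_{i\le m}g_i+\log M\qquad\text{for all }m\in\mathcal M.\tag{15}$$

**Step 2: Accuracy on the selected neighborhood.** For each $m\in\mathcal M$, consider the sequences $q_i=\lambda a_i+b$ with $\lambda,b_1,\dots,b_K\in\{0,1/m,\dots,1\}$ and $\lambda+\sum_kb_k\le1+(K+1)/m$. There are at most $(m+1)^{K+1}$ of them. By Jensen's inequality, each satisfies
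$$\mathbb E\Big[\Big(\frac{q_i(Y_i)}{p_i(Y_i)}\Big)^{w_i/2}\,\Big|\,\mathcal G\Big]\le\exp\Big\{\frac{w_i}2\Big(\frac{K+1}m-H(q_i,p_i)\Big)\Big\}.$$
Apply Markov's inequality and a union bound, allotting failure probability $(m+1)^{-2}$ to size $m$. With probability at least $1-1/M$, all these sequences satisfy
$$\sum_{i\le m}w_iH(q_i,p_i)\le\sum_{i\le m}w_i\log\frac{p_i(Y_i)}{q_i(Y_i)}+C\log(m+1).\tag{16}$$

Take $m=m^*$, and obtain $\lambda$ and $b$ by rounding $\lambda^*$ and $\alpha^*s_m$ upward. Since $\mathcal J(m^*,\alpha^*)\le\mathcal J(m^*,0)$, the sum on the right of (16) is at most $\sum_{i\le m}w_i\ell_i$. We also have
$$\|q_i-p_i\|^2\le6H(q_i,p_i),\qquad\|q_i-\lambda^*a_i-\alpha^*\tilde p_m\|\le C/m,\qquad\|a_i-p_i\|^2\le2\delta_i.$$
Combine these with (15), (16) and $\log(m+1)\le m\varepsilon$. With probability at least $1-2/M$,
$$\alpha^{*2}\sum_{i\in\mathcal N_{m^*}^+}\|\tilde p_{m^*}-p_i\|^2\le C\sum_{i\in\mathcal N_{m^*}^+}(g_i+\varepsilon).\tag{17}$$
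The term $i=0$ on the left is at most $2\le Cm^*\varepsilon$ and has been absorbed.

**Step 3: Passing to the query.** Fix a class $k$ and numbers $x,r\in\{1,\frac12,\frac14,\dots\}$. Let $E$ be the event that (17) holds and
$$\alpha^*\in(x/2,x],\qquad|\tilde p_{m^*}(k)-p_0(k)|\in(r/2,r].$$
Give point $i$ the color $\lfloor4p_i(k)/r\rfloor\bmod8$. If $i$ has the query's color, then $|p_i(k)-p_0(k)|$ is less than $r/4$ or greater than $7r/4$. On $E$, either case gives $|\tilde p_{m^*}(k)-p_i(k)|>r/4$.

Fix a color, and let $f$ be $(xr)^2$ times its indicator. If $E$ holds and the query has this color, (17) yields
$$\sum_{i\in\mathcal N_{m^*}^+}f_i\le64C\sum_{i\in\mathcal N_{m^*}^+}(g_i+\varepsilon).$$
Apply Lemma B.1 with $I=[n]$, and sum over the eight colors. We obtain
$$\mathbb E\big[\alpha^{*2}|\tilde p_{m^*}(k)-p_0(k)|^2;\,E\big]\le(xr)^2\,\mathbb P(E)\le C\varepsilon.$$

There are $O(\log^2(2+1/\varepsilon))$ pairs with $xr\ge\sqrt\varepsilon$. The other pairs define disjoint events on which the integrand is at most $\varepsilon$. The failure of (17) contributes at most $4/M\le C\varepsilon$. Summing over the pairs and the classes proves the theorem. ∎
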